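# Query–memory trade-offs of inference in mixed-state quantum kernel methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating a quantum kernel model with coefficients $\alpha$ to precision $\varepsilon$ takes $\Theta(R)$ queries to a pure-state feature map, where $R=\|\alpha\|_1/\varepsilon$. We show that for mixed-state feature maps the cost depends on the size of the computer. Suppose a black-box circuit of width $w>2n$ prepares $n$-qubit feature states with eigenvalues at most $1/r$, where $n/\log R$ and $R/r$ exceed large constants. Our main result is a query lower bound for algorithms with $S$ qubits. It allows inverse queries, intermediate measurements, resets and $2^{n/16}$ bits of classical memory.

When the circuit fills a constant fraction, at most half, of the computer and $R=\Theta(r)$, the optimal number of queries is $\Theta(R^{2/3}+R\sqrt{n/S})$. For narrower circuits the lower bound persists up to a polynomial in $S/w$, provided $R/r$ exceeds such a polynomial. For algorithms without intermediate measurements or resets, the complexity is $\tilde\Theta(R^{2/3}+R/r+R\sqrt{w/S})$ once $S/w$ is at least polylogarithmic in $R$. In these regimes the swap test with amplitude estimation can be beaten by a power of $R$, but only with room for polynomially many feature states.

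## 1 Introduction

A quantum kernel method embeds each input $x$ as a quantum state $\rho(x)$. After training on $x_1,\dots,x_N$, it predicts

$$f_\alpha(x)=\sum_{i=1}^N\alpha_i\operatorname{Tr}[\rho(x)\rho(x_i)].\tag{1}$$

Gil-Fuster, Shin, Jerbi, Eisert and Kramer [1] showed that, for pure feature states, evaluating (1) to precision $\varepsilon$ has worst-case query complexity $\Theta(R)$, with $R=\|\alpha\|_1/\varepsilon$. They left mixed feature states open. Such states arise whenever the feature circuit discards qubits.

Given the circuit and its inverse, the swap test and amplitude estimation [2, 3] still need only $\mathcal O(R)$ queries and a few registers. But mixing makes the kernel small. If all eigenvalues are at most $1/r$, then so are all kernel values, and any useful prediction requires $R>r$. This is one source of kernel concentration [4]. We ask whether the resulting cost of $r$ queries is necessary.

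The answer depends on memory. An algorithm that stores $m$ feature states can save a factor $\sqrt m$ in queries, down to $R^{2/3}$. Our main result is that no algorithm does better when the feature circuit fills a constant fraction of the computer (Theorem 2). For $R$ a large constant multiple of $r$, and under the size assumptions (2) below, the optimal query count $T$ on $S$ qubits satisfies

$$T^2S=\Theta(nR^2)\qquad\text{for }S\le nR^{2/3}.$$

The lower bound holds already for deciding a threshold on $f_\alpha(x)$, and it makes no assumption on how memory is used. For unitary algorithms we determine the trade-off up to logarithms for narrow circuits and finer precisions as well (Theorem 3).

## 2 Preliminaries

### 2.1 Problem set-up and notation

**Definition 1 (Problem set-up).** A feature map is a family of $w$-qubit unitaries $U(x)$. Its feature state $\rho(x)$ is the state of the first $n$ qubits of $U(x)|0\rangle$. For an integer $r\ge1$, the map is *$r$-mixed* if $\rho(x)\preceq I/r$ for all $x$. We are given distinct inputs $x,x_1,\dots,x_N$, a nonzero $\alpha\in\mathbb R^N$ and $\varepsilon>0$. The task is to estimate (1) to additive precision $\varepsilon$, with probability at least $2/3$, for every $r$-mixed feature map.

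**Definition 2 (Access and memory model).** A *query* applies $U(x')$, its inverse or the identity to a $w$-qubit register. This choice and the input $x'$ may be controlled coherently, so the training-set oracle of [1] counts as one query. An *algorithm with $S$ qubits* alternates queries with arbitrary channels on $S$ qubits and at most $2^{n/16}$ classical bits. It is *unitary* if it has no classical memory, starts in a pure state and applies only unitaries before its final measurement.

Throughout, $C$ is a sufficiently large universal constant, $K=S/w$, and

$$R\ge Cr,\qquad n\ge C\log R,\qquad w\ge 2n+1,\qquad S\ge2w,\qquad N\le2^n.\tag{2}$$

The symbol $\lesssim$ hides universal constants, and a tilde hides powers of $\log R$. Unmarked operator norms are spectral norms.

### 2.2 Estimation subroutines

We use three standard results.

* **Eigenvalue estimation** [5]. Let $H$ be a diagonal block of a Hermitian unitary. With $\mathcal O(t)$ controlled uses of that unitary, one can measure $H$ on a given state to precision $1/t$, with any fixed success probability.
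* **Mean estimation** [6]. Suppose a known observable has standard deviation at most $s$ on a pure state. Its mean can be estimated to precision $\epsilon$, with any fixed success probability, from $\operatorname{polylog}(2+s/\epsilon)$ copies of the state and $(1+s/\epsilon)\operatorname{polylog}(2+s/\epsilon)$ reflections about it.
* **Reflection about a kernel** [7]. Let $H$ be a block of a unitary, with nonzero singular values at least $\kappa$. The reflection about $\ker H$ can be implemented to error $\beta$ with $\mathcal O(\kappa^{-1}\log\beta^{-1})$ uses of the unitary and its inverse.

### 2.3 Related work

Our access model is the purified access of Gilyén and Li [8]. For $R=\Theta(r)$, the copy lower bound for rank testing [9] and sample-to-query lifting [10] give about $\sqrt r$ queries, irrespective of memory. Purity estimation with limited memory or entanglement has been studied when only copies are available [11, 12]. Those models do not allow inverse queries.

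Our algorithms first store samples and then estimate coherently. This pattern comes from collision finding [13] and from uniformity testing of classical distributions [14]. The averaged swap estimator in Appendix B.2 is due to Bădescu, O'Donnell and Wright [15].

Most quantum time–space lower bounds rely on long outputs [16, 17]. For short outputs, separations appear in [18, 19]. Magniez and Zur [20] prove tight collision trade-offs for label-symmetric algorithms, and [21] gives a non-tight collision bound. Appendix D uses compressed oracles in the spirit of [22], with a Schmidt-rank argument related to that of [20]. Our main lower bound works directly with channels and needs no symmetry assumption.

## 3 Results

### 3.1 Comparing with many stored states at once

Split $\alpha$ into its positive and negative parts $\alpha_\pm$. Let $\sigma_\pm$ be the corresponding normalized mixtures of training states, and write $\rho=\rho(x)$. Then

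$$f_\alpha(x)=\|\alpha_+\|_1\operatorname{Tr}[\rho\sigma_+]-\|\alpha_-\|_1\operatorname{Tr}[\rho\sigma_-].$$

It therefore suffices to estimate $\operatorname{Tr}[\rho\sigma]$ to precision $1/R$ with probability $5/6$, where $\rho,\sigma\preceq I/r$.

Store copies of $\sigma$ in registers $1,\dots,m$, put $\rho$ in register $0$, and define

$$J=\sum_{j=1}^m\mathrm{SWAP}_{0j},\qquad V_\rho=\operatorname{Tr}_0[\rho^{(0)}J]=\sum_{j=1}^m\rho^{(j)}.$$

The mean of $V_\rho$ is $m\operatorname{Tr}[\rho\sigma]$. The next lemma shows that the effective norm of $J$ is only of order $\sqrt m$.

**Lemma 1 (Norm of the stored-copy observable).** *Let $m=\mathcal O(r^2)$ and fix $\beta>0$. There are $\lambda=\mathcal O(\sqrt m)$ and a projector $\Pi$ on the stored registers, commuting with $J$ and every $V_\rho$, such that $\|\Pi J\|\le\lambda$ and $\operatorname{Tr}[\Pi\sigma^{\otimes m}]\ge1-\beta$ for all states $\sigma\preceq I/r$.*

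*Proof.* Let $\Pi$ project onto the isotypic components of the permutation action whose Young diagrams have at most $\lambda$ rows and columns. It commutes with every permutation-invariant operator. On each component, the eigenvalues of $J$ are contents of addable boxes [23], so $\|\Pi J\|\le\lambda$.

On $\sigma^{\otimes m}$, the diagram is distributed as the RSK shape of $m$ independent letters drawn from the spectrum of $\sigma$ [24]. Its first row and column give the lengths of the longest weakly increasing and strictly decreasing subsequences. A fixed set of $\lambda$ positions is of a given one of these two kinds with probability at most

$$\frac1{\lambda!}\sum_{\pi\in S_\lambda}\operatorname{Tr}[\pi\sigma^{\otimes\lambda}]\le\frac1{\lambda!}\prod_{j<\lambda}(1+j/r),$$

because $\operatorname{Tr}\sigma^j\le r^{1-j}$. By a union bound, the failure probability is at most $2\big(e^2m(1+\lambda/r)/\lambda^2\big)^\lambda$. This is below $\beta$ when $\lambda$ is a large multiple of $\sqrt m$. ∎

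### 3.2 Query complexity as a function of memory

**Theorem 2 (General algorithms).** *Assume (2), fix any $\alpha\ne0$, and let $T_\star=R^{2/3}+R\sqrt{n/S}$.*

*(a) If $R\ge CK^4r$, every algorithm with $S$ qubits needs*

$$\Omega\Big(R^{2/3}+K^{-6}R\sqrt{n/S}\Big)\quad\text{queries.}$$

*(b) If $T_\star=\mathcal O(r)$, some algorithm with $S$ qubits uses $\mathcal O(T_\star)$ queries. Its calls at training inputs are forward calls at classically sampled indices.*

*Hence the complexity is $\Theta(T_\star)$ if $K=\mathcal O(1)$ and both conditions hold. For bounded $K$, both hold whenever $R$ is a sufficiently large constant multiple of $r$.*

**Theorem 3 (Unitary algorithms).** *Assume (2) and fix any $\alpha\neq0$. Every unitary algorithm with $S$ qubits needs*

$$\Omega\Big(R^{2/3}+R/r+R\sqrt{w/S}\Big)\quad\text{queries.}$$

*The first two terms hold for all algorithms, with any amount of memory. If $S\ge w\log^CR$, a unitary algorithm attains the bound up to powers of $\log R$.*

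The algorithms are in Appendix B, and the lower bounds are in Appendices C to E. Under (2), the theorems give the following landscape.

| Algorithms | Regime | Queries |
|---|---|---|
| General | $S=\mathcal O(w)$, $R/r$ a large constant | $\Theta(R^{2/3}+R\sqrt{n/S})$ |
| General | $S=\mathcal O(n)$, $R\ge CK^4r$ | $\Omega(R)$ |
| General | $S/n=R^{o(1)}$, $R\ge CK^4r$ | at least $R^{1-o(1)}$ |
| Unitary | $S\ge w\log^CR$ | $\tilde\Theta(R^{2/3}+R/r+R\sqrt{w/S})$ |

**Remark (The value of resets).** Take $R$ a large constant multiple of $r$, and $S=2w=\Theta(nr^{2/3})$. With resets, $\mathcal O(r^{2/3})$ queries suffice. A unitary algorithm on $\mathcal O(S)$ qubits needs $\Omega(r)$ queries, and it needs $\Omega(Sr^{2/3})$ qubits to reach $\mathcal O(r^{2/3})$. Inference thus exhibits the cost of removing measurements studied in [25].

### 3.3 Matching lower bound

We outline the proof of Theorem 2(a). The algorithm must distinguish a Gaussian purification from one with a planted component of Schmidt rank $q$, where $q=\Theta(R)$ for bounded $K$. If we purify the algorithm, each query appears to interact with all states prepared so far, including discarded ones. This only yields $T=\Omega(R^{2/3})$.

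Instead we follow the acceptance operator backwards in time. It acts on the memory alone. We expand it in Hermite polynomials of the Gaussian purification and attach the same coefficients to Wick-ordered polynomials of the planted one. This transfer is linear, so it commutes with every channel the algorithm applies. It fails to commute with a query by three explicit terms, each with a factor $1/q$.

Memory then enters twice. It makes Hermite coefficients of degree much larger than $K$ negligible. Through a matrix Khintchine inequality, it also bounds the error per query by $\mathcal O(\sqrt{S/n}/q)$.

## 4 Discussion

For pure feature states, a few registers already give the optimal query count [1]. For mixed feature states, queries and qubits can be traded, and Theorem 2 gives the exact rate when the feature circuit is comparable in size to the computer. The hard instances for that theorem involve a single unknown state, so its lower bound also applies to purity estimation under the promise $\rho\preceq I/r$.

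Our results count black-box queries. We do not optimize the other gates, and structured feature maps may be easier. Two regimes remain open for general algorithms. For $S\gg w$ we lose the factor $K^6$, which we expect to be an artifact of the proof. For $T_\star\gg r$, the first algorithm no longer applies and the second must store whole purifications.

## References

1. E. Gil-Fuster, S. Shin, S. Jerbi, J. Eisert, M. J. Kramer. Optimal algorithmic complexity of inference in quantum kernel methods. arXiv:2604.15214.
2. H. Buhrman, R. Cleve, J. Watrous, R. de Wolf. Quantum fingerprinting. Phys. Rev. Lett., 2001.
3. G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. Contemp. Math., 2002.
4. S. Thanasilp, S. Wang, M. Cerezo, Z. Holmes. Exponential concentration in quantum kernel methods. Nat. Commun., 2024.
5. G. H. Low, I. L. Chuang. Hamiltonian simulation by qubitization. Quantum, 2019.
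6. A. Montanaro. Quantum speedup of Monte Carlo methods. Proc. R. Soc. A, 2015.
7. A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.
8. A. Gilyén, T. Li. Distributional property testing in a quantum world. ITCS 2020.
9. A. Childs, A. Harrow, P. Wocjan. Weak Fourier–Schur sampling, the hidden subgroup problem, and the quantum collision problem. STACS 2007.
10. Q. Wang, Z. Zhang. Quantum lower bounds by sample-to-query lifting. SIAM J. Comput., 2025.
11. Z. Li, M. Liu, C. Tian, S. Qin, J. C. S. Lui. Optimal sample complexity of purity estimation and purest state identification with limited quantum memory. arXiv:2611.36429.
12. C. Wadhwa, S. Chen. Optimal quantum state testing even with limited entanglement. arXiv:2604.07460.
13. G. Brassard, P. Høyer, A. Tapp. Quantum cryptanalysis of hash and claw-free functions. LATIN 1998.
14. C. Canonne, R. Kothari, R. O'Donnell. Uniformity testing when you have the source code. arXiv:2411.04972.
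15. C. Bădescu, R. O'Donnell, J. Wright. Quantum state certification. STOC 2019.
16. H. Klauck, R. Špalek, R. de Wolf. Quantum and classical strong direct product theorems and optimal time-space tradeoffs. SIAM J. Comput., 2007.
17. Y. Hamoudi, F. Magniez. Quantum time–space tradeoff for finding multiple collision pairs. ACM Trans. Comput. Theory, 2023.
18. Z. Hao, Z. Huang, Q. Liu. On the need for (quantum) memory with short outputs. arXiv:2602.23763.
19. M. Gao, Z. Ji, Z. Xie. Quantum query advantage requires space. arXiv:2609.29497.
20. F. Magniez, S. Zur. Tight time-space lower bounds for collision finding and element distinctness under label symmetry. arXiv:2609.10808.
21. Fast quantum algorithms for collision finding require exponential memory. arXiv:2612.37740.
22. M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO 2019.
23. A. Jucys. Symmetric polynomials and the center of the symmetric group ring. Rep. Math. Phys., 1974.
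24. R. O'Donnell, J. Wright. Quantum spectrum testing. STOC 2015.
25. M. Zhandry. The space-time cost of purifying quantum computations. ITCS 2024.
26. S. Janson. Gaussian Hilbert Spaces. Cambridge University Press, 1997.
27. J. Tropp. Second-order matrix concentration inequalities. Appl. Comput. Harmon. Anal., 2018.

# Supplementary Material

## A Gaussian toolbox

Let $g$ be a complex Gaussian vector with independent entries of variance $1/D$. Write ${:}H{:}$ for the Wick ordering of a polynomial $H$ in $g,\bar g$. For a smooth operator-valued function $H$, its derivative tensor is

$$\nabla^{\ell,\ell'}H=\sum_{z,z'}\partial_{z_1}\cdots\partial_{z_\ell}\bar\partial_{z'_1}\cdots\bar\partial_{z'_{\ell'}}H\otimes|z'\rangle\langle z|.$$

We use the following standard facts [26].

**(G1)** $\mathbb E[g_aH]=D^{-1}\mathbb E[\bar\partial_aH]$ and $g_a\,{:}H{:}={:}(g_a+D^{-1}\bar\partial_a)H{:}$, together with their conjugates. Wick monomials of positive degree have mean zero.

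**(G2) Decoupling.** If $H$ is $k$-linear over $\mathbb R$ and $g=k^{-1/2}\sum_ig^{(i)}$ for independent copies $g^{(i)}$, then ${:}H(g,\dots,g){:}=k^{k/2}\,\mathbb E[H(g^{(1)},\dots,g^{(k)})\mid g]$.

**(G3)** Let $H^{(k)}$ be the component of $H$ of Hermite degree $k$. For an independent copy $g'$ and $|x|\le1$, we have $\mathbb E_{g'}H(xg+\sqrt{1-x^2}g')=\sum_kx^kH^{(k)}(g)$. For scalar $H$,

$$\mathbb E|H^{(k)}|^2=\sum_{j+j'=k}\frac{\|\mathbb E\nabla^{j,j'}H\|_F^2}{j!\,j'!\,D^k}.$$

**(G4)** Let $Y$ have pure Hermite degree $k$ and be block diagonal with at most $2^\nu$ blocks $Y_c$, where $\nu\ge2$. Hypercontractivity in $L^\nu$ gives $\mathbb E\|Y\|\le2\nu^{k/2}\max_c(\mathbb E\|Y_c\|_F^2)^{1/2}$.

We also need a matrix Khintchine inequality that improves when one variance is much smaller than the other. Its proof adapts the usual integration-by-parts argument [27].

**Lemma A.1.** *Let $Y=\sum_ig_iZ_i$, with independent standard complex Gaussians $g_i$. Suppose the $Z_i$ share a block-diagonal form with at most $2^\nu$ blocks, each with at most $2^\Sigma$ rows. Put $\sigma=\|\sum Z_iZ_i^\dagger\|^{1/2}$ and $\sigma'=\|\sum Z_i^\dagger Z_i\|^{1/2}$. For every $\Delta\ge\nu^2\ge4$,*

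$$\mathbb E\|Y\|\lesssim\sqrt{1+\Sigma/\log\Delta}\;\big(\sigma+\Delta^{1/4}\sigma'\big).$$

*Proof.* First take one block. Let $\varsigma=\sigma+\Delta^{1/4}\sigma'$ and $M_k=\mathbb E\operatorname{Tr}(YY^\dagger)^k$. By (G1),

$$M_k=\sum_{j=0}^{k-1}\sum_i\mathbb E\operatorname{Tr}\big[Z_i(Y^\dagger Y)^jZ_i^\dagger(YY^\dagger)^{k-1-j}\big].$$

In eigenbases of $YY^\dagger$ and $Y^\dagger Y$, the weights $\sum_i|\langle a|Z_i|b\rangle|^2$ have row sums at most $\varsigma^2$ and column sums at most $\varsigma^2\Delta^{-1/2}$. For $k\ge2$, Hölder's inequality therefore bounds the $j$th term by $\varsigma^2\Delta^{-j/(2k-2)}M_{k-1}$. So $M_k\le\varsigma^2(1+2k/\ln\Delta)M_{k-1}$. Since $M_1\le2^\Sigma\varsigma^2$, taking $k=\lceil\Sigma\rceil+1$ proves the bound for one block.

The norm of each block is $\sigma'$-Lipschitz in $g$. By Gaussian concentration, maximizing over blocks adds $\mathcal O(\sqrt\nu\,\sigma')$, and $\sqrt\nu\le\Delta^{1/4}$. ∎

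## B The algorithms

### B.1 Storing feature states: proof of Theorem 2(b)

Set $m=\min\{\lfloor S/(4n)\rfloor,\lfloor R^{2/3}\rfloor\}$. Then $m\ge1$ and $m+R/\sqrt m=\mathcal O(T_\star)=\mathcal O(r)$. Repeat the following steps $k=\lceil48R^2/(mr^2)\rceil=\mathcal O(1)$ times, and average the results.

1. Prepare $\sigma^{\otimes m}$. For each copy, sample a training index, apply $U(x_i)$, keep the $n$ feature qubits and reset the rest.
2. Dilate the Hermitian contraction $\Pi J/\lambda$ of Lemma 1 to a Hermitian unitary, and conjugate it by $U(x)$. The result has $\Pi V_\rho/\lambda$ as a diagonal block and costs two queries.
3. Measure this block on the stored copies to precision $m/(2R\lambda)$, and multiply the outcome by $\lambda/m$.

Choose the constants so that, with probability $11/12$, every round has $\Pi=1$ and a successful measurement. Each result is then within $1/(2R)$ of an ideal measurement of $V_\rho/m$. That measurement has mean $\operatorname{Tr}[\rho\sigma]$ and variance at most $1/(mr^2)$. By Chebyshev's inequality, the average of the ideal outcomes is within $1/(2R)$ of the mean with probability $11/12$.

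The algorithm uses $\mathcal O(m+R\lambda/m)=\mathcal O(T_\star)$ queries and at most $w+mn+n\le S$ qubits. ∎

### B.2 Storing purifications: the upper bound in Theorem 3

One query with a superposed index prepares a purification of $\sigma$. Store $m$ purified copies each of $\rho$ and $\sigma$. Let $Z$ be the average of the $m^2$ swaps between a copy of $\rho$ and a copy of $\sigma$. Its mean is $\operatorname{Tr}[\rho\sigma]$.

Disjoint swaps are uncorrelated. Two swaps sharing one register contribute $\operatorname{Tr}[\rho^2\sigma]$ or $\operatorname{Tr}[\rho\sigma^2]$, and both are at most $r^{-2}$. Hence

$$\operatorname{Var}Z\le\frac1{m^2}+\frac2{mr^2}.$$

Let $P_j$ project the $j$th stored copy onto its intended purification. The map $(2m)^{-1/2}\sum_j|j\rangle\otimes(I-P_j)$ is a block of a circuit with $\mathcal O(1)$ queries. Its kernel is spanned by the stored product state, and its other singular values are at least $(2m)^{-1/2}$. Reflecting about the stored state to error $1/\operatorname{poly}(R)$ thus costs $\tilde{\mathcal O}(\sqrt m)$ queries.

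Mean estimation now uses $\tilde{\mathcal O}(m+R/\sqrt m+R/r)$ queries. It needs only polylogarithmically many copies of the stored state. Keeping all of them and deferring measurements gives a unitary algorithm on $\tilde{\mathcal O}(mw)$ qubits. Take $m=\lfloor\min\{S/(w\log^CR),R^{2/3}\}\rfloor$. ∎

## C The hard family

Split the $w$ qubits into a flag qubit, the feature register $A$ and a register $B$. Write

$$D=\dim A=2^n,\qquad D'=\dim B\ge D,\qquad Q=A\otimes B,\qquad d=DD'=2^{w-1}.$$

We may assume that the algorithm makes $T\le R$ queries. By (2), $D\ge R^C$. We use this without comment to absorb fixed powers of $R$ into small powers of $D$.

Let $|\varnothing\rangle$ be the all-zero state. For any $\psi\in Q$, define the unitary

$$U_\psi=\exp\Big(\tfrac\pi2\big(|1,\psi\rangle\langle\varnothing|-|\varnothing\rangle\langle1,\psi|\big)\Big).$$

It prepares $|1,\psi\rangle$ when $\|\psi\|=1$, and $\|U_\psi-U_{\psi'}\|\le\frac\pi2\|\psi-\psi'\|$.

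By symmetry, assume $\|\alpha_+\|_1\ge\|\alpha\|_1/2$. Assign $U_\psi$ to $x$ and to all $x_i$ with $\alpha_i>0$. Assign to every other input a fixed unitary with feature state $I/D$. For a unit vector $\psi$ with marginal $\rho$ on $A$,

$$f_\alpha(x)=\|\alpha_+\|_1\operatorname{Tr}\rho^2-\|\alpha_-\|_1/D.\tag{3}$$

Call $\varphi\in Q$ *generic* if it is complex Gaussian with covariance $I/d$. Call it *planted* if

$$\varphi=q^{-1/2}\sum_{j=1}^qu_j\otimes v_j,$$

where the $u_j$ and $v_j$ are independent complex Gaussians with covariances $I/D$ and $I/D'$. We write $u,v$ for the matrices with these columns. A planted vector also has covariance $I/d$. The chain rule gives

$$q^{-1/2}\sum_j\partial_{u_{aj}}\partial_{v_{bj}}H(\varphi)=\Big(\partial_{ab}+\frac1q\sum_{c,e}\varphi_{ce}\,\partial_{ae}\partial_{cb}\Big)H(\varphi).\tag{4}$$

**Lemma C.1 (Reduction to testing).** *Let $0<\delta\le1$, $q=\lfloor\delta^2R/10\rfloor\ge1$ and $R\ge40r/\delta$. Put $\psi=\sqrt{1-\delta}\,\xi+\sqrt\delta\,\varphi$, where $\xi$ is generic and independent of $\varphi$. Thresholding the output of an inference algorithm gives a test whose acceptance probabilities on $U_\psi$, for generic and for planted $\varphi$, differ by at least $1/4$.*

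*Proof.* View vectors of $Q$ as $D\times D'$ matrices. Gaussian moments give

$$\mathbb E\operatorname{Tr}(\xi\xi^\dagger)^2=\tfrac1D+\tfrac1{D'},\qquad\mathbb E(\|\xi\|_F^2-1)^2=\mathbb E|\langle\xi,\varphi\rangle|^2=\tfrac1d,\qquad\mathbb E\|u^\dagger u-I\|_F^2=\tfrac{q^2}D,$$

and likewise for $v$. With probability $0.99$, all these quantities are within a constant factor of their means or smaller. Then $\psi$ has length $1\pm\mathcal O(q/\sqrt D)$, so normalizing it changes the output distribution negligibly.

In the generic case $\psi$ is generic, and its marginal has purity $\mathcal O(1/D)$. In the planted case, $\varphi$ has $q$ singular values close to $q^{-1/2}$, while $\xi$ has Schatten 4-norm $\mathcal O(D^{-1/4})$. The purity is then at least $0.9\,\delta^2/q\ge9/R$, and the largest eigenvalue is at most $2\delta/q\le1/r$. Both normalized instances are $r$-mixed, and their values (3) are separated by $4\varepsilon$. ∎

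**Continuous time.** Conjugating $U_\psi$ by a Pauli $Z$ on the flag inverts it. So, up to known unitaries, each query is an evolution for time $\pi/2$ under

$$X_\psi=\sum_z\big(\psi_z\Gamma_z-\bar\psi_z\Gamma_z^\dagger\big),\qquad\Gamma_z=P\otimes|1,z\rangle\langle\varnothing|,$$

where $P$ is a control projector. The operator $\Gamma=\sum_z\Gamma_z\otimes\langle z|$ is a contraction. The total time is $\tau=\pi T/2$, and we put $\theta=2\tau$.

Let $\omega_t(\psi)$ be the memory state at time $t$. Let $E_t(\psi)$ be the acceptance operator of the remaining computation. During queries, $\dot\omega=[X_\psi,\omega]$ and $\dot E=[X_\psi,E]$. For all $\psi$,

$$\|\nabla^{\ell,\ell'}E_t(\psi)\|\le\theta^{\ell+\ell'}.\tag{5}$$

To see this, dilate the channels and write $E_t=W^\dagger E_\tau W$ with $W$ an isometry. By Duhamel's formula, each derivative inserts $\pm\Gamma$ or $\pm\Gamma^\dagger$, acting on its own copy of $Q$, at some time in $W$ or $W^\dagger$. Each integrand is a product of contractions, and each time ranges over a set of measure at most $2\tau$. The same bound holds for the state vector of a unitary algorithm.

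## D Lower bound for unitary algorithms

We prove the lower bounds of Theorem 3. Take $\delta=1$ and $q=\lfloor R/10\rfloor$. We may assume $T\le q$. Let $\chi_t(\psi)$ be the state vector of the algorithm, purified if necessary.

*Step 1: Compression.* Let $\mathcal P$ be the space of polynomials in $\psi$, without $\bar\psi$, of degree at most $T$. Under either distribution, different degrees are orthogonal. Define $\mathsf Mf=\sum_z|z\rangle\psi_zf$ on degrees below $T$, and $\mathsf M=0$ on degree $T$. Let $f_t$ follow the algorithm with $X_\psi$ replaced by $\Gamma\mathsf M-\mathsf M^\dagger\Gamma^\dagger$. Degree minus flag is conserved during a query, so the cutoff at degree $T$ never acts.

The only change is that $\sum_z\bar\psi_zh_z$, with $h=\Gamma^\dagger f_t$, is replaced by its projection onto $\mathcal P$. For a Gaussian $g$ in dimension $D$ and holomorphic polynomials $h_a$ of degree at most $T$, (G1) gives

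$$\sum_a\bar g_ah_a=\frac1D\sum_a\partial_ah_a+\sum_a{:}\bar g_ah_a{:}.$$

The first map is adjoint to $f\mapsto(g_af)_a$ and has norm at most $\sqrt{1+T/D}\le2$. The second term has norm $\|h\|/\sqrt D$ and is orthogonal to holomorphic polynomials.

In the generic case, the error per unit time is therefore at most $d^{-1/2}$. In the planted case, apply the identity to $u_j$ and $v_j$ for each $j$. The part with two derivatives lies in $\mathcal P$ by (4), and the other parts have total norm at most $5\sqrt{q/D}$. In both cases $\|f_t-\chi_t\|_{L^2}\le5\tau\sqrt{q/D}$.

*Step 2: Comparing the two evolutions.* Identify polynomials of degree $\ell$ with $\mathrm{Sym}^\ell(Q)$, isometrically for the generic distribution. Then

$$\mathsf M_{\rm gen}f=\sqrt{\ell+1}\,\Pi_{\rm sym}(f\otimes\Phi),$$

where $\Phi$ is the normalized maximally entangled vector between slot $\ell+1$ and the output copy of $Q$.

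By Wick's formula, the planted moments are $d^{-\ell}\sum_{\pi,\pi'}q^{\mathrm{cyc}(\pi^{-1}\pi')-\ell}\pi_A\otimes\pi'_B$. So the planted inner product is represented by

$$L_\ell=\sum_{\pi\in S_\ell}q^{\mathrm{cyc}(\pi)-\ell}\pi_A=\prod_{j\le\ell}(1+J_j/q),\qquad J_j=\sum_{i<j}(i\,j)_A,$$

using Jucys' identity [23]. This operator is positive definite and commutes with all permutations. In the orthonormal coordinates $L_\ell^{1/2}f$,

$$\mathsf M_{\rm pl}f=\sqrt{\ell+1}\,\Pi_{\rm sym}(1+J_{\ell+1}/q)^{1/2}(f\otimes\Phi).$$

Put $y=\big((1+J_{\ell+1}/q)^{1/2}-1\big)(f\otimes\Phi)$. Each cross term of $J_{\ell+1}^2$ acquires a factor $1/D$ on $\Phi$, so $\|y\|^2\le q^{-2}(\ell+\ell^2/D)\|f\|^2$. The vector $y$ is symmetric in the first $\ell$ slots, and the $B$ half of its last slot is still maximally entangled with the output. Hence $(\ell+1)\|\Pi_{\rm sym}y\|^2\le(1+\ell/D')\|y\|^2$.

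On degree $\ell$, we conclude that $\|\mathsf M_{\rm pl}-\mathsf M_{\rm gen}\|\le2\sqrt\ell/q$. Let $\mathsf N$ be the degree operator. Duhamel's formula, Step 1 and Lemma C.1 give

$$1\lesssim\frac Tq\max_t\|\mathsf N^{1/2}f^{\rm gen}_t\|.\tag{6}$$

Since $\mathsf N\le T$, every algorithm needs $T=\Omega(R^{2/3})$.

*Step 3: Memory.* Now let the algorithm be unitary on $S$ qubits. The tensor $\mathbb E\nabla^{\ell,0}\chi_t$ has rank at most $2^S$ and norm at most $\theta^\ell$. By (G3), the generic weight of $\chi_t$ on holomorphic degree $\ell$ is at most $2^S\theta^{2\ell}d^{-\ell}\le2^Sd^{-\ell/2}$. The total weight above degree $\lceil4S/\log_2d\rceil$ is thus at most $1/d$. By Step 1, $\|\mathsf N^{1/2}f_t^{\rm gen}\|\lesssim\sqrt{S/w}$. Now (6) gives $T=\Omega(R\sqrt{w/S})$.

*Step 4: The term $R/r$.* Take maximally entangled vectors $\Phi_1,\Phi_2$ of Schmidt rank $r$, with orthogonal supports on both sides. Give the positive training points the oracle $U_{\Phi_1}$. Give the test point $U_\psi$, with $\psi=\cos\vartheta\,\Phi_1+\sin\vartheta\,\Phi_2$. This map is $r$-mixed, and the relevant kernel value is $\cos^2\vartheta/r$. The choices $\vartheta=\pi/4\pm4r/R$ separate the predictions by more than $2\varepsilon$, while the oracles differ by $\mathcal O(r/R)$. Replacing queries one at a time gives $T=\Omega(R/r)$ for every algorithm. ∎

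## E Lower bound for general algorithms

We prove Theorem 2(a). For a small universal constant $c_0$ chosen below, set

$$\delta=c_0K^{-4},\quad q=\lfloor\delta^2R/10\rfloor,\quad\mu=\sqrt{S/n},\quad\eta=\sqrt q\,D^{-1/8},\quad s_0=\lceil24K\rceil.$$

If $K^{-6}R/\mu$ is at most a large constant times $R^{2/3}$, Appendix D already proves the claim. Otherwise $K\le\mu^2\le q$, which we now assume. All operators below are block diagonal in the classical memory, with at most $2^\nu$ blocks for $\nu=D^{1/16}$.

A *tensor* is an operator on the memory together with input and output copies of $Q$, called its *legs*. To *bend* an output leg is to replace

$$\sum_zZ_z\otimes|z\rangle\qquad\text{by}\qquad d^{-1/2}\sum_zZ_z\otimes\langle z|,$$

and similarly for an input leg. Write $Z^I$ for $Z$ with the legs in $I$ bent. Bending is contraction with a normalized maximally entangled vector, so it cannot increase the norm.

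A tensor with $\mathcal O(K)$ legs has blocks of size $2^{\mathcal O(S)}$. For such tensors, the prefactor in Lemma A.1 is $\mathcal O(\mu)$ when $\Delta=D$, and $\mathcal O(\sqrt K)$ when $\Delta=D'$.

### E.1 Hermite coefficients of the acceptance operator

For fixed $t$ and $\xi$, define

$$F^{\ell,\ell'}=\mathbb E_{\varphi\text{ generic}}\,\nabla^{\ell,\ell'}_\varphi E_t\big(\sqrt{1-\delta}\,\xi+\sqrt\delta\,\varphi\big).$$

By (5), $\|F^{\ell,\ell'}\|\le\theta^{\ell+\ell'}$. Bent legs obey a bound that does not grow with $T$.

**Lemma E.1.** *There is a universal $C_1$ such that, with $\gamma=C_1K^{3/2}\sqrt\delta$, the following holds. If $F=F^{\ell,\ell'}$ has $s\le s_0+1$ legs and $|I|=i$, then $\mathbb E_\xi\|F^I\|\lesssim\theta^{s-i}\gamma^i$.*

*Proof.* Assume $i\ge1$. Let $h=(\nabla^{\ell,\ell'}E_t)^I$ and $h_x(\xi)=\mathbb E_\varphi h(x\xi+\sqrt{1-x^2}\varphi)$ for generic $\varphi$. Then $F^I=\delta^{s/2}h_{\sqrt{1-\delta}}$.

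Let $H$ be the tensor of the $s-i$ derivatives outside $I$, so that $\|H\|\le\theta^{s-i}$. Write $\varphi=(id)^{-1/2}\sum_{k\le i}g^{(k)}$ with independent standard Gaussian vectors. Integrate by parts once in each $g^{(k)}$. If $I$ contains $j$ input legs, this gives

$$h_x=\Big(\frac i{1-x^2}\Big)^{i/2}\,\mathbb E\Big[H\otimes|\bar g^{(1)}\cdots\bar g^{(j)}\rangle\langle\bar g^{(j+1)}\cdots\bar g^{(i)}|\Big].$$

Contracting a vector with independent standard Gaussians preserves its mean squared norm. By Cauchy–Schwarz,

$$\|h_x\|\le\theta^{s-i}\big(i/(1-x^2)\big)^{i/2}.\tag{7}$$

Next we show that $h_x=\sum_kx^kh^{(k)}$ is nearly a polynomial of degree $\mathcal O(K)$. For any matrix entry of $h$, a derivative tensor of order $k$ has norm at most $\theta^{s+k}$ and rank at most $d^{k/2}$. By (G3), the corresponding entry of $h^{(k)}$ has mean square at most $2\theta^{2s+2k}d^{-k/2}$. Each block has $4^Sd^s$ entries, so (G4) gives

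$$\mathbb E\|h^{(k)}\|\le d^{\mathcal O(K)-k/8}.$$

For some integer $L=\mathcal O(K)$ with $L\ge2$, the terms with $k>L$ therefore sum to at most $1$.

On $|x|\le1-L^{-2}$, (7) bounds the truncated polynomial by $\theta^{s-i}(iL^2)^{i/2}+1$ in the norm $\mathbb E_\xi\|\cdot\|$. Apply the extremal property of Chebyshev polynomials to each real linear functional of it. This extends the bound to $|x|\le1$ at the cost of a factor $\cosh\big(L\operatorname{arcosh}\frac1{1-L^{-2}}\big)\le e^2$. Since $iL^2=\mathcal O(K^3)$, the lemma follows. ∎

### E.2 Inserting a planted vector

**Lemma E.2.** *Let $Z$ be a fixed tensor with $\mathcal O(K)$ legs, and let $*$ be an output leg. For planted $\varphi$,*

$$\mathbb E\|\langle\varphi|_*Z\|\lesssim\sqrt K\,\big(\|Z^{\{*\}}\|+\eta\|Z\|\big).$$

*By taking adjoints, the same holds for an input leg.*

*Proof.* Write $\operatorname{tr}$ for normalized partial traces on the leg $*$. Put

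$$M=\operatorname{tr}_BZZ^\dagger,\qquad W=\sum_j\langle u_j|M|u_j\rangle,\qquad\kappa=\|Z^{\{*\}}\|=\|\operatorname{tr}_AM\|^{1/2}.$$

Given $u$, the operator $\langle\varphi|_*Z$ is a Gaussian series in $\bar v$, with $\sigma^2=\|W\|/q$ and $\sigma'\le\|Z\|\|u\|_F/\sqrt{qD'}$. Lemma A.1 with $\Delta=D'$ gives

$$\mathbb E\|\langle\varphi|_*Z\|\lesssim\sqrt K\Big(\sqrt{\mathbb E\|W\|/q}+D^{-1/4}\|Z\|\Big).$$

We have $\mathbb EW=q\operatorname{tr}_AM$. By (G2), $\mathbb E\|W-\mathbb EW\|\le2\,\mathbb E\|\sum_j\langle u_j|M|u'_j\rangle\|$ for an independent copy $u'$. Given $u'$, this sum is a Gaussian series in $\bar u$, with

$$\sigma^2=\|\operatorname{tr}_A[Mu'u'^\dagger M]\|\le\kappa^2\|u'^\dagger M^{1/2}\|^2,\qquad\sigma'\le\|Z\|^2\|u'\|_F/\sqrt D.$$

In turn, $u'^\dagger M^{1/2}$ is a Gaussian series with $\sigma=\kappa$ and $\sigma'\le\|Z\|\sqrt{q/D}$. Two uses of Lemma A.1 with $\Delta=D$, together with $\kappa\le\|Z\|$, give

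$$\mathbb E\|W\|\lesssim q\kappa^2+\mu^2\big(\kappa^2+\sqrt q\,D^{-1/4}\|Z\|^2\big).$$

The lemma follows from $\mu^2\le q$. ∎

### E.3 Transferring the acceptance operator

For a function $H(\varphi)$, form the power series of its generic Hermite coefficients,

$$G_H(\varphi)=\sum_{\ell,\ell'}\frac1{\ell!\,\ell'!}\langle\varphi^{\otimes\ell'}|\,\mathbb E_{\rm gen}\nabla^{\ell,\ell'}H\,|\varphi^{\otimes\ell}\rangle.$$

Now substitute a planted $\varphi$ and Wick-order in the variables $u,v$. Call the result $\mathcal TH={:}G_H{:}$. We apply $\mathcal T$ to $E_t$ at fixed $\xi$. Convergence is checked in the proof of Lemma E.3.

Integration by parts gives $G_{\varphi_zH}=(\varphi_z+d^{-1}\bar\partial_z)G_H$. Multiplication by a planted coordinate is computed from (G1), applied to $u$ and to $v$, and from the conjugate of (4). Comparing the two gives

$$\varphi_{ab}\,\mathcal TH-\mathcal T(\varphi_{ab}H)=\frac1q\,{:}\mathcal R_{ab}G_H{:},\tag{8}$$

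where

$$\mathcal R_{ab}=\frac1{D'}\sum_c(uu^\dagger)_{ac}\bar\partial_{cb}+\frac1D\sum_e(vv^\dagger)_{be}\bar\partial_{ae}+\frac1d\sum_{c,e}\bar\varphi_{ce}\bar\partial_{ae}\bar\partial_{cb}.$$

**Lemma E.3 (Error per unit time).** *For small enough $c_0$, the operator $Y_t=\sum_z[\Gamma_z,{:}\mathcal R_zG_{E_t}{:}]$ satisfies $\mathbb E_{\xi,u,v}\|Y_t\|\lesssim\mu$.*

*Proof.* *Step 1: Expansion and decoupling.* Fix $\ell,\ell'$, and put $s=\ell+\ell'$ and $F=F^{\ell,\ell'+1}$. Write $F_z$ and $F_{z,z'}$ for the components of $F$ along one or two output legs. The corresponding term of $Y_t$ is

$$\frac1{\ell!\,\ell'!}\,{:}\langle\varphi^{\otimes\ell'}|Z_1+Z_2+\ell'Z_3|\varphi^{\otimes\ell}\rangle{:},$$

where each of the following tensors has $s$ legs:

$$Z_1=\frac1{D'}\sum(uu^\dagger)_{ac}[\Gamma_{ab},F_{cb}],\qquad Z_2=\frac1D\sum(vv^\dagger)_{be}[\Gamma_{ab},F_{ae}],$$

$$Z_3=\frac1d\sum[\Gamma_{ab},F_{ae,cb}]\otimes|ce\rangle.$$

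Apply (G2) to $u$ and to $v$. Each leg then receives its own independent planted vector, and $uu^\dagger,vv^\dagger$ become $u'u^\dagger,v'v^\dagger$ with fresh independent factors. The total numerical coefficient is at most $(s+1)(s+2)^{s+2}/(\ell!\,\ell'!)=2^{\mathcal O(s+1)}$.

Let $\tilde F$ be $F$ with the $B$ halves of the two distinguished legs exchanged. Up to sign, the two halves of $Z_1$ are

$$\tfrac1{D'}\Gamma(u'u^\dagger\otimes I)F\qquad\text{and}\qquad\tfrac1{D'}\operatorname{Tr}_Q[(u'u^\dagger\otimes I)F\Gamma].$$

The halves of $Z_2$ are analogous. Those of $Z_3$ are $d^{-1}\Gamma\tilde F$ and $d^{-1}\operatorname{Tr}_Q[\tilde F\Gamma]$. In particular, $\mathbb E\|Z_k\|^2\lesssim q^2\theta^{2s+2}$.

*Step 2: Terms with $s>s_0$.* Each block of $Z_k$ has rank at most $2^Sd^{s/2}$, and planted vectors have covariance $I/d$. After all legs are contracted, the mean squared Frobenius norm of a block is therefore $\lesssim2^Sd^{-s/2}q^2\theta^{2s+2}$. The Gaussian degree is at most $2s+2$. By (G4), the term contributes at most $d^{K+1-s/8}$ to $\mathbb E\|Y_t\|$, including its coefficient. These contributions sum to $\mathcal O(1)$.

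The same Frobenius estimate shows that the series for $\mathcal TH$ converges in $L^2$ whenever the coefficient tensors of $H$ grow at most like $\operatorname{poly}(s)\theta^s$. This covers $E_t$, $\varphi_zE_t$ and $\dot E_t$, uniformly in $t$. It justifies (8) and termwise differentiation in $t$.

*Step 3: Bent norms for $s\le s_0$.* We claim that, for every set $I$ of $i$ legs,

$$\mathbb E\|Z_k^I\|\lesssim\mu\,\theta^{2(s-i)}\gamma^i.\tag{9}$$

Here $\gamma=C_1\sqrt{c_0/K}\le1$, and $\eta\theta^2\le\gamma$ by (2).

The halves with $\Gamma$ on the left carry a factor of at most $1/D$ and no trace. By Lemma E.1 they contribute $\lesssim(q\theta^2/(\gamma D))\,\theta^{s-i}\gamma^i$, which is within (9).

For the other half of $Z_1$, condition on $u'$ and $\xi$. It is a Gaussian series in $\bar u$, with coefficients

$$d^{-1/2}\sum_bF^I_{cb}\,\Lambda_{bj},\qquad\Lambda_{bj}=D'^{-1/2}\sum_a\Gamma_{ab}u'_{aj}.$$

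The block matrix $\Lambda$ is obtained by bending the $B$ half of the leg of $\Gamma$ and composing with $u'$. So $\|\Lambda\|\le\|u'\|$. If $*$ is the distinguished leg of $F$, then

$$\sigma\le\|u'\|\,\|F^{I\cup\{*\}}\|,\qquad\sigma'\le\|u'\|_F\|F^I\|/\sqrt D.$$

Also $\mathbb E\|u'\|\le2$, because $\mathbb E\|u'^\dagger u'-I\|_F\le q/\sqrt D$. Lemma A.1 bounds this half by $\mathcal O(\mu)\big(\|F^{I\cup\{*\}}\|+\eta\|F^I\|\big)$, and Lemma E.1 gives (9). The argument for $Z_2$ is the same with $A$ and $B$ exchanged, and has prefactor $\sqrt K\le\mu$.

It remains to treat $d^{-1}\operatorname{Tr}_Q[\tilde F\Gamma]$. If the new leg $|ce\rangle$ is not in $I$, the norm is at most $\|F^I\|$. This suffices, since then $s+1-i\le2(s-i)$. If the new leg is in $I$, the operator is the product of $\tilde F$, with both distinguished legs and the other legs of $I$ bent, and the contraction $d^{-1/2}\sum_z\Gamma_z\otimes|z\rangle$. Its norm is at most that of $F$ with $i+1$ bent legs. Lemma E.1 again gives (9).

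*Step 4: Summation.* Apply Lemma E.2 to the $s$ legs in turn. Each application either bends the leg or leaves it unbent at the cost of a factor $\eta$. Including its coefficient, a term with $s\le s_0$ contributes at most

$$2^{\mathcal O(s+1)}K^{s/2}\sum_I\eta^{s-|I|}\,\mathbb E\|Z_k^I\|\;\le\;\mu\,2^{\mathcal O(s+1)}\big(\sqrt K(\gamma+\eta\theta^2)\big)^s\;\le\;\mu\,2^{\mathcal O(s+1)}c_0^{s/2}.$$

The hidden constants do not depend on $c_0$, and there are $\mathcal O(s+1)$ terms for each $s$. For small $c_0$, the sum is $\mathcal O(\mu)$. ∎

### E.4 Proof of Theorem 2(a)

Let $\psi=\sqrt{1-\delta}\,\xi+\sqrt\delta\,\varphi$ with planted $\varphi$, and define

$$p_t=\mathbb E_{\xi,u,v}\operatorname{Tr}\big[(\mathcal TE_t)\,\omega_t(\psi)\big].$$

The initial state does not depend on $\psi$, and Wick monomials of positive degree have mean zero. So $p_0$ is the acceptance probability in the generic case. The final acceptance operator is constant and is fixed by $\mathcal T$. So $p_\tau$ is the acceptance probability in the planted case.

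The map $\mathcal T$ acts linearly on each matrix entry, so it commutes with the adjoint of every channel the algorithm applies. Hence $p_t$ does not change at those channels. During a query,

$$\dot p_t=\mathbb E\operatorname{Tr}\Big[\big(\mathcal T[X_\psi,E_t]-[X_\psi,\mathcal TE_t]\big)\,\omega_t\Big].$$

We have $X_\psi=\sqrt{1-\delta}\,X_\xi+\sqrt\delta\,X_\varphi$. The first part does not depend on $\varphi$, so it cancels. By (8), the second contributes $-\sqrt\delta\,(Y_t+Y_t^\dagger)/q$. Since $\omega_t$ is a state, Lemmas C.1 and E.3 give

$$\frac14\le|p_\tau-p_0|\lesssim\frac{T\sqrt\delta\,\mu}q.$$

Therefore $T\gtrsim\delta^{3/2}R/\mu=\Omega\big(K^{-6}R\sqrt{n/S}\big)$. Together with $T=\Omega(R^{2/3})$ from Appendix D, this proves the theorem. ∎
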